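\documentclass[10pt]{amsart}
\usepackage{amssymb}
\usepackage[colorlinks, linkcolor=blue, citecolor=blue, urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\tr}{tr}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bO}{\mathcal{O}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\E}[1]{\mathbb{E}\left[{#1}\right]}

\begin{document}
\title[Adaptive learning rates and schedules]{Stochastic Gradient Descent with adaptive learning rates is no faster than a schedule in high dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Adaptive learning rates for stochastic gradient descent (SGD), such as Polyak's, react to the run, so one may hope that they give a better rate constant than any schedule. We prove that on high-dimensional quadratic problems they do not. For every Hessian, Gaussian noise covariance and starting point, we bound from below the loss of every rule that picks the learning rate before seeing the current gradient, even if the rule knows the minimizer. An explicit schedule matches the bound, up to a factor $1+\eta$ in the loss and in the number of steps, plus the noise of polylogarithmically many coordinates. The match holds when the learning rates are at most $2/L$, and also for unbounded learning rates once the number of steps exceeds the condition number by a polylogarithmic factor. The lower bound extends to one-pass least squares with Gaussian features and adaptive batch sizes. There it gives the exact optimal constant in the noise-limited scaling law.
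\end{abstract}
\maketitle

\section{Introduction}
The speed of stochastic gradient descent \cite{RM51},
\begin{equation}\label{SGD}\tag{SGD}
x_{j+1}=x_j-h_j\big(\nabla f(x_j)+e_j\big),\qquad j=0,\dots,k-1,
\end{equation}
depends on the learning rates $h_j\ge0$. They can be fixed in advance by a schedule, or computed during the run. Oberman and Prazeres \cite{OP19} proposed a stochastic version of Polyak's learning rate \cite{Pol87},
\begin{equation}\label{SPLR}\tag{SPLR}
h_j=2\,\frac{f(x_j)-f^*}{\E{|\nabla f(x_j)+e_j|^2\mid x_j}},
\end{equation}
with the aim of improving the constant in the $\bO(1/k)$ rate of scheduled SGD. Their comparison is between two upper bounds. It leaves open the question behind it: on a given problem, can a learning rate which watches the run do better than the best schedule?

The classical lower bounds \cite{ABRW12,RR11} do not answer this. They concern the worst problem in a class, and they lose constant factors. They also assume that all observations are noisy, while \eqref{SPLR} reads the exact loss. Such feedback has real power, because it can wait for favorable noise and then stop. In one dimension this beats the rate $1/k$ itself (Remark~\ref{rem:1d}).

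We answer the question for quadratic $f$ with Gaussian noise. Let $H$ be the Hessian, with spectrum in $[\mu,L]$, and let $\Sigma$ be the noise covariance. Put $y_0=H^{1/2}(x_0-x^*)$ and
\begin{equation}\label{R}
R(k)=\frac12\inf_{S\ge0}\left\{|e^{-SH}y_0|^2+\frac1k\left(\int_0^S\sqrt{\tr(H\Sigma e^{-2sH})}\,ds\right)^{2}\right\}.
\end{equation}
Let $h_j\ge 0$ be \emph{any} function of the problem, of its minimizer and of the past. We prove that, with high probability,
\begin{equation}\label{informal}
f(x_k)-f^*\ \ge\ (1-\eta)R(k)-\bO\left(\frac{\rho\,\ell^4}{\eta^3k}\right),\qquad \rho=\|H^{-1/2}\Sigma H^{-1/2}\|.
\end{equation}
Here $\ell$ is a logarithm of the problem parameters, and $k$ is at least a constant times $\ell^2/\eta^3$. A schedule attains $R(k)$ once $k\gg \ell^2L/\mu$. For learning rates capped at $2/L$ or below, we obtain matching bounds without this condition on $k$.

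The quantity $\rho/k$ is the statistical error of a single coordinate, while $R(k)$ is at least of the order of the combined error of all the coordinates that can be learned. So \eqref{informal} says that feedback is worth at most polylogarithmically many dimensions. In high dimension an adaptive rule can save the work of tuning, but it cannot improve on the tuned result, even in the constant.

The lower bound also holds for one-pass least squares with Gaussian features, where the gradient noise is multiplicative and not Gaussian. There the rule may in addition choose the batch size and look at the current mini-batch loss. For power law spectra in the noise-limited phase, we find the exact asymptotic loss of the best rule, and a schedule attains it.

Earlier work mostly optimizes over schedules. Worst-case lower bounds for schedules appear in \cite{NNvD19}, and near-optimal schedules for quadratics in \cite{GKKN19,PYZ22}. Scaling laws for particular families of schedules are derived up to constants in \cite{LCH25}, and exactly in \cite{CBS26}. The continuous-time functional behind \eqref{R} is not new. It comes from the diffusion model of \cite{LTE17}, and a version of it is used in \cite{LCH25}. Bordelon and Mori \cite{BM26} minimize it over schedules for power law spectra. Our contribution is that it bounds every adaptive rule, for the discrete algorithm.

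The closest result on adaptive rules is due to Collins-Woodfin et al.\ \cite{CWS24}. They show that the loss under a bounded, pseudo-Lipschitz rule follows a deterministic curve for $\bO(d)$ steps in dimension $d$, up to an additive error $d^{-\epsilon}$ with $\epsilon<1/2$. We need no regularity of the rule and no proportionality between $k$ and $d$, and our additive error is nearly of order $1/k$. Adaptive averaging and batching are studied in \cite{Min26} through minimax values, whereas our bound holds on each instance. The gains that control can bring to low-dimensional random walks are studied in \cite{Ale13,GPZ14}.

Our results do not cover non-quadratic functions, momentum, or rules that use the current stochastic gradient, such as that of \cite{LVLL21}. For uncapped learning rates and $k\ll L/\mu$, the bound \eqref{informal} holds but need not be attained. We have not optimized the numerical constants or the power of $\ell$.

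\subsubsection*{Contents}
Section~\ref{sec:fixed} treats a special case which shows the idea of the proof. Section~\ref{sec:main} proves the upper bound for schedules and the lower bound for adaptive rules, and compares them. Section~\ref{sec:ls} applies the results to least squares and to scaling laws.

\subsection{Notation and a Gaussian Inequality}
Throughout,
\[
f(x)=f^*+\tfrac12(x-x^*)\cdot H(x-x^*),\qquad x\in\R^d,
\]
and $x_0$ is not random. We work in an eigenbasis of $H$, with eigenvalues $\lambda_i\in[\mu,L]$, where $\mu>0$. Set $\kappa=L/\mu$. For a covariance matrix $\Sigma\ne0$, write
\[
G=H^{-1/2}\Sigma H^{-1/2},\qquad \gamma_i=G_{ii},\qquad \rho=\|G\|,
\]
where $\|\cdot\|$ is the operator norm. Write also
\[
y_j=H^{1/2}(x_j-x^*),\qquad \Delta_j=f(x_j)-f^*=\tfrac12|y_j|^2 .
\]
Given learning rates $h_0,\dots,h_{k-1}$, put
\[
S_j=\sum_{l=j}^{k-1}h_l,\qquad p_j(\lambda)=\prod_{l=j}^{k-1}(1-h_l\lambda).
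\]
Suppose the $h_j$ are deterministic and the $e_j$ are independent, with mean zero and covariance $\Sigma$. Unrolling \eqref{SGD} gives $\E{\Delta_k}=\Phi(h)$, where
\begin{equation}\label{Phi}
\Phi(h)=\frac12\sum_i\Big(p_0(\lambda_i)^2y_{0,i}^2+\gamma_i\lambda_i^2\sum_jh_j^2\,p_{j+1}(\lambda_i)^2\Big).
\end{equation}

The lower bound uses one property of the Gaussian law. If $Z\sim N(z,C)$, $\|C\|\le\beta$ and $a>0$, then
\begin{equation}\label{gauss}
\E{\exp\Big(-\frac{|Z|^2}{2a}\Big)}\le\exp\Big(-\frac{|z|^2+\tr C}{2(a+\beta)}\Big).
\end{equation}
\begin{proof}
The left side equals $\det(I+C/a)^{-1/2}\exp(-\frac12z\cdot(aI+C)^{-1}z)$. Every eigenvalue $c$ of $C$ satisfies $\log(1+c/a)\ge c/(a+c)\ge c/(a+\beta)$, and $(aI+C)^{-1}\succeq I/(a+\beta)$.
\end{proof}

\section{Adaptive Learning Rates with a Fixed Product}\label{sec:fixed}
Formula \eqref{Phi} fails for adaptive learning rates, because the factor $p_{j+1}(H)$ which multiplies $e_j$ is chosen after $e_j$ is seen. The next lemma shows that this dependence matters only through the full product $p_0(H)$. It serves as motivation and is not used later.

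\begin{lemma}\label{lem:fixed}
Let $h_j\in[0,1/(2L)]$ be determined by the past, and let $e_j$ have conditional mean zero and conditional covariance $\Sigma$. If $p_0(H)$ is not random, then $\E{\Delta_k}=\E{\Phi(h)}\ge\inf\Phi$.
\end{lemma}
\begin{proof}
The matrix $p_{j+1}(H)=p_0(H)\prod_{l\le j}(I-h_lH)^{-1}$ is known before $e_j$ is drawn. So $M_j=p_j(H)y_j$ is a martingale, with increments $-h_jp_{j+1}(H)H^{1/2}e_j$. Since $M_k=y_k$, the claim follows from the orthogonality of the increments.
\end{proof}

\begin{remark}\label{rem:1d}
The hypothesis on $p_0(H)$ cannot be dropped. Take $d=1$ and $H=\Sigma=y_0=1$. Use $h_j=1$ until $|y_j|\le\epsilon<1$, and $h_j=0$ afterwards. Each active step draws a fresh standard Gaussian, so $\E{y_k^2}\le\epsilon^2+(1-\epsilon/2)^{k-1}$. With $\epsilon=4\log k/(k-1)$ this is $\bO(k^{-2}\log^2k)$, while $R(k)=1/(2k+2)$. Hence \eqref{informal} needs an additive term of order at least $\rho/k$.
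\end{remark}

For small steps, $p_0(H)$ is close to $e^{-S_0H}$. This depends on a single number, which can be guessed at the price of a union bound. For general steps, we will apply this idea to each dyadic part of the spectrum, on the last stretch of the run in which that part receives little noise. We then build one schedule whose loss is controlled by all of these stretches at once.

\section{Stochastic Gradient Descent with Adaptive Learning Rates}\label{sec:main}

\subsection{Scheduled and Adaptive SGD}
We let the rule choose a batch size as well. The noise model is slightly more general than in the introduction, so that it contains least squares.

\begin{definition}
A \emph{rule} consists of learning rates $h_j\ge0$ and real batch sizes $b_j>0$ which, like $x_j$, are adapted to a filtration $(\F_j)$. Conditionally on $\F_j$, the noise satisfies
\begin{equation}\label{N}\tag{N}
H^{-1/2}e_j=\sqrt{c_j/b_j}\;\xi_j,\qquad \xi_j\sim N(0,G_j).
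\end{equation}
Here $c_j\ge1$ and $0\preceq G_j\preceq G$ are $\F_j$-measurable, and $G-G_j$ has rank at most one. Idle steps $h_j=b_j=0$ are allowed, with the convention $0/0=0$. The \emph{standard model} is the case $b_j=c_j=1$, $G_j=G$. A \emph{schedule} is a deterministic sequence of learning rates, used with unit batches.
\end{definition}

A rule may depend on $H$, $\Sigma$ and $x^*$. In particular, \eqref{SPLR} is a rule. In the variables $y_j$, the iteration reads
\begin{equation}\label{yrec}
y_{j+1}=(I-h_jH)y_j-\sqrt{w_j}\,H\xi_j,\qquad w_j=c_jh_j^2/b_j .
\end{equation}

We describe schedules by giving the learning rate $u$ as a function of the sum $s$ of the learning rates still to come. Put
\[
B(S)=\sum_ie^{-2\lambda_iS}y_{0,i}^2,\qquad K(s)=\sum_i\gamma_i\lambda_i^2e^{-2\lambda_is}=\tr(H\Sigma e^{-2sH}).
\]
\begin{definition}
A \emph{profile} is a number $S\ge0$ with a measurable function $u:[0,S]\to(0,\infty)$. Its \emph{cost} is $\int_0^Sds/u(s)$, and its \emph{loss} is
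\[
J(S,u)=\frac12B(S)+\frac12\int_0^Su(s)K(s)\,ds .
\]
For $n>0$ and $\bar h\in(0,\infty]$, let $R(n,\bar h)$ be the infimum of $J$ over the profiles with cost at most $n$ and $u\le\bar h$.
\end{definition}

By the Cauchy--Schwarz inequality, the best uncapped profile for a given $S$ has $u$ proportional to $K^{-1/2}$. Hence $R(n,\infty)$ is the quantity $R(n)$ in \eqref{R}. From \eqref{R},
\begin{equation}\label{scale}
R(n)\le c\,R(cn)\qquad\text{for }c\ge1 .
\end{equation}

For the rest of the section, fix a sample budget $n\ge1$, a cap $\bar h\in(0,\infty]$, an accuracy $\eta\in(0,\frac1{10}]$ and a failure probability $\delta\in(0,1)$. Let $\ell$ be any number such that
\begin{equation}\label{ell}
e^{\ell}\ge\frac{4(k+n)\,d\,\kappa}{\eta\delta}\Big(1+\frac{\Delta_0}{\rho}\Big),
\end{equation}
and set
\[
\theta=\frac{2\ell}{\eta n},\qquad \Theta=\frac{16\ell^2}{\eta^2n},\qquad \err(n)=330\,\frac{\rho\,\ell^4}{\eta^3n}.
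\]

\subsection{Basic inequality}
Both bounds use the fact that a geometric cooldown can be added to any profile at little cost. The \emph{cooled version} of $(S,u)$ is
\[
\tilde S=\min(S,\ell/\mu),\qquad \tilde u(s)=\min\big(u(s),\,\theta(s+1/L)\big).
\]
\begin{lemma}\label{lem:cool}
Cooling adds at most $\eta n$ to the cost. For $\lambda\in[\mu,L]$ and $0\le s_0\le\tilde S$,
\begin{align}
e^{-2\lambda\tilde S}&\le\max(e^{-2\lambda S},e^{-2\ell}),\label{coolbias}\\
\int_{s_0}^{\tilde S}\tilde u(s)\lambda^2e^{-2\lambda s}\,ds&\le\theta(1+\lambda s_0)e^{-2\lambda s_0}.\label{cooltail}
\end{align}
\end{lemma}
\begin{proof}
The added cost is at most
\[
\int_0^{\ell/\mu}\frac{ds}{\theta(s+1/L)}=\frac{\log(1+\kappa\ell)}{\theta}\le\frac{2\ell}\theta=\eta n .
\]
Inequality \eqref{coolbias} holds because $\lambda\ge\mu$. The left side of \eqref{cooltail} is at most
\[
\theta\int_{\lambda s_0}^\infty(v+1)e^{-2v}\,dv=\theta\Big(\frac34+\frac{\lambda s_0}2\Big)e^{-2\lambda s_0}.\qedhere
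\]
\end{proof}

\subsection{Scheduled SGD Rate}
\begin{theorem}\label{thm:sched}
Consider the standard model. Suppose that $n\ge16\ell^2/\eta^3$, and that either $\bar h\le2/L$ or $n\ge2\kappa\ell^2/\eta$. Then there is a schedule with at most $(1+2\eta)n$ steps and with $h_j\le\min(\bar h,2/L)$, whose expected final loss satisfies
\[
\Phi(h)\le(1+\eta)R(n,\bar h)+\rho/n .
\]
\end{theorem}
\begin{proof}
Take a profile with cost at most $n$, with $u\le\bar h$, and with $J(S,u)\le R(n,\bar h)+\rho/(2n)$. Cool it. Since $\tilde u\le\theta(\kappa\ell+1)/L\le4\kappa\ell^2/(\eta nL)$, either hypothesis gives $\tilde u\le2/L$.

Cut $[0,\tilde S]$ into at most $\lceil(1+\eta)n\rceil\le(1+2\eta)n$ intervals, each of cost at most one under $\tilde u$. Label them $I_j=[S_{j+1},S_j]$ from right to left, and let $h_j$ be the length of $I_j$. The cost bound and the Cauchy--Schwarz inequality give
\begin{equation}\label{steps}
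h_j\le\sup_{I_j}\tilde u\le\min\big(\bar h,\,2/L,\,\theta(S_j+1/L)\big),\qquad h_j^2\le\int_{I_j}\tilde u .
\end{equation}

Fix $\lambda\in[\mu,L]$. If $\lambda S_{j+1}\le\ell$, then $\lambda h_j\le\theta(\ell+\lambda h_j+1)$ by \eqref{steps}. Since $\theta\le\eta^2/(8\ell)$, this gives $\lambda h_j\le\eta/4$, and so $0\le1-h_j\lambda\le e^{-h_j\lambda}$. All the other factors satisfy $|1-h_j\lambda|\le1$. Therefore
\begin{equation}\label{pbound}
|p_j(\lambda)|\le\max(e^{-\lambda S_j},e^{-\ell})\qquad\text{for all }j .
\end{equation}
Considering separately the cases $\lambda S_{j+1}\le\ell$ and $\lambda S_{j+1}>\ell$, we get
\[
p_{j+1}(\lambda)^2\le(1+\eta)e^{-2\lambda s}+e^{-2\ell}\qquad\text{for }s\in I_j .
\]
With \eqref{steps}, this bounds the noise from step $j$:
\begin{equation}\label{onestep}
\sum_i\gamma_i\lambda_i^2h_j^2\,p_{j+1}(\lambda_i)^2\le(1+\eta)\int_{I_j}\tilde uK+4d\rho\,e^{-2\ell}.
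\end{equation}
Sum over $j$, and bound the first term of \eqref{Phi} using \eqref{pbound} and \eqref{coolbias}. This gives
\[
\Phi(h)\le(1+\eta)J(S,u)+e^{-2\ell}(\Delta_0+4nd\rho).
\]
By \eqref{ell}, the last term is at most $\rho/(4n)$.
\end{proof}

\subsection{Adaptive SGD Rate}
We say that a run is \emph{within budget} if
\begin{equation}\label{budget}
\sum_jb_j\le n,\qquad \max_jb_j\le\frac\eta\Theta=\frac{\eta^3n}{16\ell^2},\qquad \max_j\frac{\sqrt{c_j}\,h_j}{b_j}\le\bar h .
\end{equation}
In the standard model with $n=k$, this means $k\ge16\ell^2/\eta^3$ and $h_j\le\bar h$. The following is our main result.

\begin{theorem}\label{thm:main}
Assume \eqref{N}. For every rule there is an event of probability at most $\delta$, outside of which every run within budget satisfies
\[
\Delta_k\ge(1-6\eta)\,R\big((1+2\eta)n,\bar h\big)-\err(n).
\]
\end{theorem}

The proof has a probabilistic part, Lemma~\ref{lem:window}, and a deterministic part, Lemma~\ref{lem:profile}. They share the following notation.

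A \emph{band} is a nonempty set of the form $\{i:\nu/2<\lambda_i\le\nu\}$, with $\nu\in\{L,L/2,L/4,\dots\}$. There are at most $\min(d,2\ell)$ bands. Let $\Pi$ be the projection onto the coordinates of a band. Put $W_j=\sum_{l=j}^{k-1}w_l$. A time $t\in\{0,\dots,k\}$ is \emph{admissible} for the band if
\[
\nu S_t\le\ell\qquad\text{and}\qquad\nu^2W_t\le\Theta .
\]
The time $k$ is always admissible. For $i$ in the band, define
\[
V_i(t)=e^{-2\lambda_iS_t}\,U_i(t)+\gamma_i\lambda_i^2\sum_{j=t}^{k-1}w_je^{-2\lambda_iS_{j+1}},
\]
where $U_i(0)=y_{0,i}^2$, and $U_i(t)=\gamma_i\lambda_i^2\min(w_{t-1},\Theta/\nu^2)$ for $t\ge1$. Thus $V_i(t)$ is roughly the contribution that \eqref{Phi} would predict from the end of the run if the learning rates were not adaptive.

The first lemma shows that the rule can cancel only a small part of this contribution. Its tools, an exponential supermartingale and a union bound, are familiar from self-normalized inequalities \cite{dlPKL04}.

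\begin{lemma}\label{lem:window}
Outside an event of probability at most $\delta$, every run within budget satisfies, for every band and every admissible $t$,
\[
|\Pi y_k|^2\ge(1-5\eta)\sum_{i\in\mathrm{band}}V_i(t)-20\,\frac{\rho\,\Theta\,\ell}{\eta}.
\]
\end{lemma}
\begin{proof}
Fix a band, a deterministic time $t$, and a multiple $s$ of $\eta/\nu$ with $0\le\nu s\le\ell+\eta$. The number $s$ is a guess for $S_t$. There are at most $4kd\ell/\eta$ such triples.

Let $\tau$ be the first $j\ge t$ such that either $j=k$ or one of the conditions
\[
\sum_{l=t}^jh_l\le s,\qquad \nu^2\sum_{l=t}^jw_l\le\Theta,\qquad b_j\le\eta/\Theta
\]
fails. Then $\{\tau>j\}\in\F_j$. Since $h_l^2\le b_lw_l$, we have $\nu^2\sum_{l=t}^{\tau-1}h_l^2\le\eta$. In particular, $\nu h_l\le1/2$ for $t\le l<\tau$. For $t\le j\le\tau$, define on the coordinates of the band
\[
A_j=e^{-sH}\prod_{l=t}^{j-1}(I-h_lH)^{-1},
\]
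extend $A_j$ by zero on the other coordinates, and put $M_j=A_jy_j$. The inequalities $e^v\le(1-v)^{-1}\le e^{v+v^2}$, valid for $0\le v\le1/2$, show that for $i$ in the band
\begin{equation}\label{Abound}
\exp\Big(-\lambda_i\Big(s-\sum_{l=t}^{j-1}h_l\Big)\Big)\le(A_j)_{ii}\le e^{\eta}.
\end{equation}

Let $t\le j<\tau$. The matrix $A_{j+1}$ is $\F_j$-measurable. By \eqref{yrec}, conditionally on $\F_j$,
\[
M_{j+1}\sim N(M_j,C_j),\qquad C_j=w_jA_{j+1}HG_jHA_{j+1}.
\]
Put $\beta_j=2\rho\nu^2w_j$. We have $e^{2\eta}\le2$, and $\tr(G-G_j)\le\rho$ by the rank condition. Hence
\begin{equation}\label{Cbound}
\|C_j\|\le\beta_j,\qquad \tr C_j\ge w_j\sum_i\gamma_i\lambda_i^2(A_{j+1})_{ii}^2-\beta_j .
\end{equation}
If $t\ge1$, define $C_{t-1}$ and $\beta_{t-1}$ by the same formulas, with $w'=\min(w_{t-1},\Theta/\nu^2)$ in place of $w_{t-1}$. Then \eqref{Cbound} holds for $j=t-1$ with the same replacement. The $\beta_j$ defined so far add up to at most $4\rho\Theta$.

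Set $a=4\rho\Theta/\eta$. With sums over $\max(t-1,0)\le l<j$, define for $t\le j\le\tau$
\[
a_j=a-\sum_l\beta_l,\qquad N_j=|M_t|^2\mathbf 1_{\{t=0\}}+\sum_l\tr C_l,\qquad Z_j=\exp\Big(\frac{N_j}{2a}-\frac{|M_j|^2}{2a_j}\Big).
\]
Note that $(1-\eta)a\le a_j\le a$. For $t\le j<\tau$,
\begin{align*}
\E{Z_{j+1}\mid\F_j}&\le\exp\Big(\frac{N_j+\tr C_j}{2a}-\frac{|M_j|^2+\tr C_j}{2a_j}\Big)&&\text{by \eqref{gauss}, as }a_{j+1}+\beta_j=a_j\\
&\le Z_j&&\text{as }a_j\le a .
\end{align*}

We also have $\E{Z_t}\le1$. If $t=0$, then $Z_t=1$. If $t\ge1$, put $T=\tr(A_tHG_{t-1}HA_t)$. Apply \eqref{gauss} and discard the term coming from the mean:
\[
\E{\exp\Big(-\frac{|M_t|^2}{2a_t}\Big)\,\Big|\,\F_{t-1}}\le\exp\Big(-\frac{w_{t-1}T}{2(a_t+2\rho\nu^2w_{t-1})}\Big)\le\exp\Big(-\frac{w'T}{2a}\Big).
\]
The last step holds because $w\mapsto w/(a_t+2\rho\nu^2w)$ is increasing and $a_t+2\rho\nu^2w'=a$. Since $w'T=N_t$, the claim follows.

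Thus $\E{Z_\tau}\le1$. By Markov's inequality, outside an event of probability $e^{-2\ell}$ we have $Z_\tau\le e^{2\ell}$, and therefore
\begin{equation}\label{Mlower}
|M_\tau|^2\ge(1-\eta)N_\tau-4a\ell .
\end{equation}
By \eqref{ell}, the union of these events over all triples has probability at most $\delta$.

Now take a run within budget outside this union, a band, and an admissible $t$. Choose the guess $s$ with $S_t\le s<S_t+\eta/\nu$. Then $\tau=k$. By \eqref{Abound},
\[
|\Pi y_k|\ge e^{-\eta}|M_k|,\qquad (A_j)_{ii}\ge e^{-\eta}e^{-\lambda_iS_j}.
\]
So \eqref{Cbound} gives $N_k\ge e^{-2\eta}\sum_iV_i(t)-4\rho\Theta$. Inserting this in \eqref{Mlower},
\[
|\Pi y_k|^2\ge e^{-4\eta}(1-\eta)\sum_iV_i(t)-4\rho\Theta-16\rho\Theta\ell/\eta .\qedhere
\]
\end{proof}

From now on, let $t$ be the smallest admissible time of each band, and write $V_i=V_i(t)$. Different bands have different times $t$. The second lemma finds one profile which serves all of them.

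\begin{lemma}\label{lem:profile}
Every run within budget satisfies
\[
2R\big((1+2\eta)n,\bar h\big)\le(1+\eta)\sum_{i=1}^dV_i+\frac{3\rho\ell^2}{n}.
\]
\end{lemma}
\begin{proof}
If $W_0=0$, then every $h_j$ is zero, and the profile with $S=0$ proves the claim. Otherwise, we copy the run and put a short initial phase in front of it. Let $u'=\sqrt{W_0/n}$, and define
\[
S=S_0+\eta nu',\qquad u(s)=\begin{cases}h_j/b_j,&S_{j+1}\le s<S_j,\\ u',&S_0\le s\le S.\end{cases}
\]
The cost is at most $\sum_jb_j+\eta n\le(1+\eta)n$. By \eqref{budget}, $h_j/b_j\le\bar h$ and $W_0\le\bar h^2n$, so $u\le\bar h$. By Lemma~\ref{lem:cool}, the cooled profile costs at most $(1+2\eta)n$. It therefore suffices to bound $2J(\tilde S,\tilde u)$.

Extend $\tilde u$ by zero beyond $\tilde S$. Coordinate $i$ contributes $X_i+Y_i+Y_i'$ to $2J(\tilde S,\tilde u)$, where
\begin{gather*}
X_i=e^{-2\lambda_i\tilde S}y_{0,i}^2,\\
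Y_i=\gamma_i\lambda_i^2\int_0^{S_t}\tilde u\,e^{-2\lambda_is}\,ds,\qquad Y_i'=\gamma_i\lambda_i^2\int_{S_t}^\infty\tilde u\,e^{-2\lambda_is}\,ds .
\end{gather*}
The integral of $u$ over $[S_{j+1},S_j)$ is $h_j^2/b_j\le w_j$. Using this for $Y_i$, and \eqref{cooltail} with $\lambda_iS_t\le\ell$ for $Y_i'$, we get
\begin{equation}\label{YY}
Y_i\le V_i-e^{-2\lambda_iS_t}U_i(t),\qquad Y_i'\le2\gamma_i\theta\ell\,e^{-2\lambda_iS_t}.
\end{equation}
There are three cases, according to why $t$ cannot be decreased.

\emph{Case 1: $t=0$.} By \eqref{coolbias} and \eqref{YY}, $X_i+Y_i\le V_i+e^{-2\ell}y_{0,i}^2$. The integral of $u$ over $[S_0,S]$ is $\eta W_0$. Hence
\[
Y_i'\le\eta\gamma_i\lambda_i^2W_0e^{-2\lambda_iS_0}\le\eta V_i .
\]

\emph{Case 2: $t\ge1$ and $\nu^2W_{t-1}>\Theta$.} Then $\min(w_{t-1},\Theta/\nu^2)+W_t\ge\Theta/\nu^2$. Since $\lambda_i>\nu/2$, it follows that $V_i\ge\frac14\gamma_i\Theta e^{-2\lambda_iS_t}$. By \eqref{YY},
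\[
Y_i\le V_i,\qquad Y_i'\le\frac{8\theta\ell}{\Theta}V_i=\eta V_i .
\]
In this case the initial phase is long enough to remove the initial error:
\[
\lambda_iS\ge\lambda_i\eta\sqrt{nW_0}\ge\tfrac12\eta\sqrt{n\Theta}=2\ell .
\]
So $X_i\le e^{-2\ell}y_{0,i}^2$ by \eqref{coolbias}.

\emph{Case 3: $t\ge1$, $\nu^2W_{t-1}\le\Theta$ and $\nu S_{t-1}>\ell$.} Here $\nu^2h_{t-1}^2\le b_{t-1}\Theta\le\eta$. Thus $2\lambda_iS_t\ge\nu S_t\ge\ell-\frac12$, and $e^{-2\lambda_iS_t}\le2e^{-\ell}$. By \eqref{coolbias} and \eqref{YY},
\[
X_i\le2e^{-\ell}y_{0,i}^2,\qquad Y_i\le V_i,\qquad Y_i'\le4\rho\theta\ell e^{-\ell}.
\]

Summing over all coordinates,
\[
2J(\tilde S,\tilde u)\le(1+\eta)\sum_iV_i+4e^{-\ell}(\Delta_0+d\rho\theta\ell).
\]
By \eqref{ell}, the last term is at most $\rho/n+2\rho\ell^2/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Sum Lemma~\ref{lem:window} over the at most $2\ell$ bands, each at its smallest admissible time. Outside the exceptional event, a run within budget satisfies
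\begin{align*}
2\Delta_k&\ge(1-5\eta)\sum_iV_i-640\,\frac{\rho\ell^4}{\eta^3n}&&\text{by Lemma~\ref{lem:window}}\\
&\ge2(1-6\eta)R\big((1+2\eta)n,\bar h\big)-643\,\frac{\rho\ell^4}{\eta^3n}&&\text{by Lemma~\ref{lem:profile}.}\qedhere
\end{align*}
\end{proof}

\begin{remark}
The same bound holds for the best iterate, $\min_{j\le k}\Delta_j$. Apply the theorem to the rule which switches to $h_j=0$ as soon as the loss falls below the bound.
\end{remark}

\begin{remark}
The noise need not be Gaussian. It suffices that, conditionally, $\xi_j$ has mean zero and covariance $G_j$, and satisfies the log-Sobolev inequality $\mathrm{Ent}(g^2)\le2\rho\,\E{|\nabla g|^2}$, where now $\rho\ge\|G\|$. This follows from Herbst's argument. Let $F=\frac12|z+A\xi_j|^2$, $\beta=\rho\|A\|^2$ and $\psi(v)=\log\E{e^{-vF}}$. Since $|\nabla F|^2\le2\|A\|^2F$, the inequality gives $v\psi'-\psi\le-\beta v^2\psi'$. So $(\beta+1/v)\psi(v)$ is nonincreasing, and its limit at $0$ is $-\E F$. At $v=1/a$ this is \eqref{gauss}.
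\end{remark}

\subsection{Comparison of the Adaptive and Scheduled Rate Constants}
Consider the standard model with $k$ steps and $0\le h_j\le\bar h$. Let $\Delta^{\rm ad}_k$ be the infimum of $\E{\Delta_k}$ over all rules, and let $\Delta^{\rm sch}_k$ be the infimum over schedules.

\begin{corollary}\label{cor:compare}
Let $\ell$ satisfy \eqref{ell} with $n=2k$ and $\delta=\eta$, and suppose that $k\ge20\ell^2/\eta^3$.
\begin{enumerate}
\item[(a)] If $\bar h\le2/L$, then
\[
(1-8\eta)\,\Delta^{\rm sch}_{\lceil(1+5\eta)k\rceil}-2\err(k)\le\Delta^{\rm ad}_k\le\Delta^{\rm sch}_k .
\]
\item[(b)] If $\bar h=\infty$ and $k\ge3\kappa\ell^2/\eta$, then
\[
(1-9\eta)R(k)-\err(k)\le\Delta^{\rm ad}_k\le\Delta^{\rm sch}_k\le(1+4\eta)R(k)+2\rho/k .
\]
\end{enumerate}
\end{corollary}
\begin{proof}
Since $\Delta_k\ge0$, Theorem~\ref{thm:main} with $n=k$ gives
\[
\Delta^{\rm ad}_k\ge(1-7\eta)R\big((1+2\eta)k,\bar h\big)-\err(k).
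\]
For (a), apply Theorem~\ref{thm:sched} with $n=(1+2\eta)k$. For (b), apply it with $n=k/(1+2\eta)$, and use \eqref{scale} on both sides. In both cases, pad the schedule with zero learning rates.
\end{proof}

To see when the additive term is negligible, fix a profile of cost at most $k$ and put $p=e^{-\lambda_iS}$. By the Cauchy--Schwarz inequality, coordinate $i$ contributes at least $p^2y_{0,i}^2+(1-p)^2\gamma_i/k$ to $2J$. Therefore
\[
R(k,\bar h)\ge\frac{\rho\,d_{\rm eff}}{4k},\qquad d_{\rm eff}=\frac1\rho\sum_i\min\big(k\,y_{0,i}^2,\gamma_i\big).
\]
When $\Sigma$ is a multiple of $H$, $d_{\rm eff}$ is at least the number of coordinates whose initial error exceeds the noise level. For fixed $\eta$, the term $\err(k)$ is negligible as soon as $d_{\rm eff}\gg\ell^4$.

For example, let $H=\mu I$ and $\sigma^2=\tr\Sigma$. Then \eqref{R} evaluates to
\[
R(k)=\frac1{2\mu k/\sigma^2+\Delta_0^{-1}} .
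\]
This is exactly the bound stated in \cite{OP19} for \eqref{SPLR} when $L=\mu$, written in terms of the loss. If $d_{\rm eff}\gg\ell^4$ and $k\gg\ell^2$, no rule improves on it by more than a factor $1+o(1)$.

\section{Least Squares Regression}\label{sec:ls}
Each sample now consists of a feature vector $\phi\sim N(0,H)$ and the label $\phi\cdot x^*+\varepsilon$, where $\varepsilon\sim N(0,\varsigma^2)$ is independent of $\phi$ and $\varsigma>0$. The function $f$ is half the mean squared residual. Step $j$ has three parts.
\begin{enumerate}
\item The rule picks an integer batch size $m_j\ge1$, and $m_j$ fresh samples are drawn.
\item The rule sees their residuals $r_l=\phi_l\cdot(x_j-x^*)-\varepsilon_l$, and nothing else about them. It then picks a learning rate $\hat h_j\ge0$.
\item The iterate moves to $x_{j+1}=x_j-\frac{\hat h_j}{m_j}\sum_lr_l\phi_l$.
\end{enumerate}
Both choices may depend on the problem and on all earlier samples. The rule may stop at any time, and it uses at most $n$ samples in total. We define $R$ and $\err$ with $\Sigma=\varsigma^2H$, so that $G=\varsigma^2I$ and $\rho=\varsigma^2$.

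\begin{theorem}\label{thm:ls}
Let $\ell$ satisfy \eqref{ell} with $3n$ in place of $k+n$. Suppose that all batch sizes are at most $m$, where $2m+3\ell\le\eta^3n/(16\ell^2)$. Then, with probability at least $1-2\delta$, the final iterate $x$ satisfies
\[
f(x)-f^*\ge(1-9\eta)R(n)-\err(n).
\]
\end{theorem}
\begin{proof}
We show that, conditionally on the residuals, each step is exactly a Gaussian step with a random batch size. Let $\F_j$ contain the past and the residuals of step $j$. Put $z_l=H^{-1/2}\phi_l$ and $v_j=\varsigma^2+|y_j|^2$. Given the past, $r_l=z_l\cdot y_j-\varepsilon_l\sim N(0,v_j)$, and
\[
z_l=\frac{r_l}{v_j}\,y_j+z_l^\perp,\qquad z_l^\perp\sim N\Big(0,\,I-\frac{y_jy_j^{T}}{v_j}\Big),
\]
with $z_l^\perp$ independent of $r_l$. Define $b_j=\sum_lr_l^2/v_j$ and $h_j=\hat h_jb_j/m_j$. Then
\[
y_{j+1}=y_j-h_jH\Big(y_j+\frac1{b_j}\sum_lr_lz_l^\perp\Big).
\]
So \eqref{N} holds, with
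\[
c_j=v_j/\varsigma^2\ge1,\qquad G_j=\varsigma^2\big(I-y_jy_j^T/v_j\big).
\]
Pad the run with idle steps, so that it has $k=n$ steps.

The normalized residuals $r_l/\sqrt{v_j}$, taken in the order drawn, are independent standard Gaussians. Hence $b_j$ is conditionally $\chi^2_{m_j}$, and $\sum_jb_j$ is dominated by a $\chi^2_n$ variable. By \cite[Lemma 1]{LM00},
\[
\mathbb P\big(\chi^2_q\ge q+2\sqrt{q\ell}+2\ell\big)\le e^{-\ell}.
\]
The hypothesis on $m$ implies $2\sqrt{n\ell}+2\ell\le\eta n$. So, outside an event of probability $(n+1)e^{-\ell}\le\delta$,
\[
\max_jb_j\le2m+3\ell,\qquad\sum_jb_j\le(1+\eta)n .
\]
Apply Theorem~\ref{thm:main} with budget $(1+\eta)n$ and $\bar h=\infty$, and then use \eqref{scale}.
\end{proof}

A schedule matches this bound when the optimal learning rates are small compared with the stability threshold $1/\tr H$.

\begin{theorem}\label{thm:lsopt}
Consider a sequence of problems indexed by $n\to\infty$, with $\varsigma$ fixed, $\Delta_0=\bO(1)$ and $\log(d\kappa)=\bO(\log n)$. Suppose that
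\begin{enumerate}
\item[(i)] $R(n)\to0$ and $nR(n)/\log^4n\to\infty$;
\item[(ii)] the infimum defining $R(n)$ in \eqref{R} is attained, up to a factor $1+o(1)$, at some $S$ with $(S+1/L)\tr H=o(n/\log n)$.
\end{enumerate}
Then the infimum of $\E{f(x)-f^*}$ over all rules with batch sizes at most $n/\log^3n$ is $(1+o(1))R(n)$. The same is true of the infimum over schedules with batch size one.
\end{theorem}
\begin{proof}
Fix $\eta$, and take $\delta=\eta$ and $\ell$ of order $\log n$. By (i), $\err(n)=o(R(n))$. So Theorem~\ref{thm:ls} gives the lower bound $(1-\bO(\eta))R(n)$ for large $n$.

For the upper bound, we may assume $S\le\ell/\mu$, by \eqref{coolbias}. If $S=0$, take no steps. Otherwise, take the profile on $[0,S]$ with $u$ proportional to $K^{-1/2}$ and cost $n'=n/(1+2\eta)$. Its loss is at most $(1+2\eta+o(1))R(n)$. Turn it into a schedule as in the proof of Theorem~\ref{thm:sched}. This schedule has at most $n$ steps. By \eqref{steps} and (ii), its largest learning rate satisfies $h_{\max}\tr H=o(1)$.

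With batch size one, the Gaussian fourth moments give
\begin{equation}\label{lsrec}
\E{y_{j+1,i}^2}=(1-h_j\lambda_i)^2\,\E{y_{j,i}^2}+h_j^2\lambda_i^2\Big(\varsigma^2+\E{|y_j|^2}+\E{y_{j,i}^2}\Big).
\end{equation}
A telescoping sum shows that $\sum_{l<j}h_l^2\lambda_i^2\prod_{l<l'<j}(1-h_{l'}\lambda_i)^2\le h_{\max}\lambda_i$. Unrolling \eqref{lsrec}, we obtain
\[
\E{|y_j|^2}\le B(S-S_j)+h_{\max}\tr H\,\Big(\varsigma^2+2\max_l\E{|y_l|^2}\Big).
\]
Hence the maximum is bounded, and $\E{|y_j|^2}\le B(S-S_j)+o(1)$ uniformly in $j$. By H\"older's inequality and (i), $B(\eta S)\le B(0)^{1-\eta}B(S)^\eta=o(1)$.

By \eqref{lsrec}, the expected final loss is at most the expression \eqref{Phi}, with the noise term of step $j$ multiplied by $1+2\E{|y_j|^2}/\varsigma^2$. This factor is $1+o(1)$ when $S_j\le(1-\eta)S$. For the other steps it is bounded, by a constant independent of $\eta$.

The intervals $I_j$ of these other steps lie in $[(1-\eta)S,S]$, apart from one interval of cost at most one. The function $uK$ is decreasing and proportional to the cost density $1/u$. So these intervals carry at most a fraction $\eta+1/n'$ of $\int_0^SuK$. By \eqref{onestep} and $\tilde u\le u$, the expected final loss is at most $(1+\bO(\eta))R(n)$ for large $n$. Finally, let $\eta\to0$.
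\end{proof}

Under (i) one can always take $S\le\ell/\mu$. So (ii) holds for every spectrum once $n/\log^2n\gg\tr H/\mu$. It also holds for many problems whose condition number is larger than $n$, as the next example shows.

\subsection{Power Law Example}
Let $\lambda_i=i^{-\alpha}$ and $y_{0,i}^2=i^{-\zeta}$ for $i\le d$, where $n\le d\le n^{\bO(1)}$. Assume $1<\alpha<\zeta$. This is the noise-limited phase, called the easy phase in \cite{BM26}.

\begin{corollary}\label{cor:power}
In this model, both infima in Theorem~\ref{thm:lsopt} are asymptotic to
\[
\frac{\zeta}{2(\zeta-1)}\;\Gamma\Big(1+\frac{\zeta-1}{\alpha}\Big)^{1/\zeta}\left(\frac{\alpha\,\Gamma(2-1/\alpha)\,\varsigma^2}{n}\right)^{1-1/\zeta}.
\]
\end{corollary}
\begin{proof}
Let $s\to\infty$ with $s=o(d^\alpha)$. Comparing sums with integrals,
\[
B(s)\sim\frac1\alpha\Gamma\Big(\frac{\zeta-1}\alpha\Big)(2s)^{-(\zeta-1)/\alpha},\qquad K(s)\sim\frac{\varsigma^2}\alpha\Gamma\Big(2-\frac1\alpha\Big)(2s)^{-2+1/\alpha}.
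\]
In terms of $D=(2S)^{1/\alpha}$, the expression in braces in \eqref{R} is therefore asymptotic to
\[
\frac1\alpha\Gamma\Big(\frac{\zeta-1}\alpha\Big)D^{1-\zeta}+\alpha\,\Gamma\Big(2-\frac1\alpha\Big)\frac{\varsigma^2D}{n}.
\]
The two terms in \eqref{R} are monotone in $S$. So the infimum may be restricted to $D$ of order $n^{1/\zeta}$, where these asymptotics hold uniformly. Minimizing over $D$ shows that $R(n)$ is asymptotic to the stated formula. Condition (i) follows. Condition (ii) holds because $\tr H=\bO(1)$ and $S$ is of order $n^{\alpha/\zeta}$.
\end{proof}

Here $u\propto K^{-1/2}$ grows like $s^{1-1/(2\alpha)}$. This corresponds to learning rates proportional to $(1-j/n)^{2\alpha-1}$, the shape that Bordelon and Mori \cite{BM26} derived from a continuous-time approximation. Corollary~\ref{cor:power} shows that the loss of this profile is optimal for the actual algorithm, including the constant, even against rules that see the exact loss and know the minimizer.

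\end{document}
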